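# A complete graphical criterion for invariant soft interventions in equilibrium systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention in a system with feedback may disturb variables that should have stayed unchanged. Besserve and Schölkopf showed that a soft intervention on one auxiliary node can protect one such variable, provided the parents of that node reveal all free parameters of the model. We replace this sufficient condition by a graphical criterion that is both necessary and sufficient for local compensation in generic smooth models. It covers any number of parameters and of intervened, invariant and auxiliary nodes, each auxiliary node reading only its own parents. It is checked in polynomial time. When it holds, the compensating interventions are given by explicit self-consistent equations.

## 1 Introduction

A policy aimed at one part of an economy rarely stays there. Gains in energy efficiency, for instance, lower prices and thereby raise demand. A second measure, such as a tax, may cancel the side effect. But whoever applies it observes only a few variables, while the correction required depends on the state of the whole system.

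Besserve and Schölkopf [2022] formalized this problem in smooth cyclic causal models under the name of *invariant soft interventions*. Their main existence result assumes that all free parameters can be recovered from the parents of the auxiliary node. In particular, the model can have no more parameters than this node has parents. The result does not say what must really be observed, when invariance is impossible, or what several auxiliary nodes can achieve together.

In this paper, we answer these three questions. From the graph, the invariant nodes and the auxiliary nodes, we compute a set of *critical* nodes. Every Lie intervention on the other nodes can be compensated, and in a generic model a generic intervention on a critical node cannot. We also give the exact criterion for multiplicative and shift interventions, which is more permissive. The main difficulty is necessity, because the auxiliary interventions are arbitrary smooth functions that may cooperate through the system. All proofs are in Appendices A and B.

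**Related work.** The closest result is Proposition 3 of Besserve and Schölkopf [2022], recalled in Sec. 2.2. We reuse their idea of inverting an equilibrium map to express a correction in terms of parents. Other work on equilibrium causal models studies adaptation built into the equations [Blom and Mooij, 2021], or separation and identification [Dadgostari and Nazemi, 2026].

In control theory, the related problem of disturbance decoupling is solved by fixed point recursions on subspaces or distributions [Wonham and Morse, 1970; Isidori et al., 1981]. These inspired our recursion. Generic graphical conditions are known for linear structured systems, including with measurement feedback [van der Woude, 1991; Dion et al., 2003]. Lebon and Altafini [2025] and Lebon et al. [2026] give sufficient conditions on node sets, and placement algorithms, for linear networks. In these linear problems the gains are fixed and known. Here they vary with unobserved parameters, the value to be protected varies as well, and each controller has different information. Our ordering of nodes by information resembles the nested information structures of Ho and Chu [1972]. We know of no earlier necessary and sufficient condition for the present problem.

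The necessity proof compares two copies of a model, as in twin networks [Balke and Pearl, 1994]. It adapts three existing tools: the transcendence of Taylor coefficients of generic functions [Le Gal, 2010], the use of field derivations to linearize identities (as in Ax [1971]), and Abel's [1823] elimination of unknown functions. We prove the versions we need.

## 2 Motivation and Background

### 2.1 Smooth cyclic causal models

We use the smooth structural causal models (SSCMs) of Besserve and Schölkopf, written in local scalar coordinates and with the parameters drawn as nodes. The directed graph $\mathcal G$ has node set $N=P\sqcup V$. A *parameter* $p\in P$ has no parents and takes the value $x_p=\theta_p$. A *variable* $v\in V$ has parents $\mathrm{Pa}_v\subseteq N$ and a smooth assignment
$$x_v:=f_v(x_{\mathrm{Pa}_v}).$$
Cycles, self-loops and shared parameters are allowed.

Fix a reference equilibrium $x^{\rm ref}$, with parameter $\theta^{\rm ref}$. Let $A$ be the $N\times N$ matrix of derivatives $A_{vz}=\partial f_v/\partial x_z$ at this point, with zero rows for $P$. The model is *locally diffeomorphic* there if $\mathrm{Id}-A$ is invertible. We then write
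$$T=(\mathrm{Id}-A)^{-1},$$
and $T_{Y,X}$ for the submatrix with rows $Y$ and columns $X$. The implicit function theorem gives a locally unique smooth equilibrium $x^*(\theta)$, whose Jacobian at $\theta^{\rm ref}$ is $T_{N,P}$.

A *Lie intervention* lets a Lie group act smoothly on some of the assignments. In coordinates $u$ centered at the identity, it gives a smooth family $f_i^{(u)}(x_{\mathrm{Pa}_i})$ with $f_i^{(0)}=f_i$. Our positive results hold for every such family.

### 2.2 Invariance when all parameters are revealed

Consider a locally diffeomorphic model, a Lie intervention on node $i$, and nodes $j,k\ne i$. Proposition 3 of Besserve and Schölkopf [2022] provides a soft intervention on $k$ that keeps $x_j$ equal to $x_j^*(\theta)$, under three hypotheses:

* **(H1)** $\mathrm{Id}-A$ remains invertible when row and column $j$ are deleted;
* **(H2)** $T_{\mathrm{Pa}_k\cap V,P}$ has full column rank;
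* **(H3)** a hard intervention on $k$ has a nonzero first-order effect on $j$.

Hypothesis (H2) fails whenever there are many parameters, even if most of them are irrelevant to the correction.

### 2.3 Disjoint paths

For $X,Y\subseteq N$, let $\lambda(X,Y)$ be the largest number of vertex-disjoint directed paths from $X$ to $Y$. Paths with a single node are allowed. This number is a maximum flow. By Menger's theorem, it is also the least size of a set meeting all paths from $X$ to $Y$.

We use the classical *linking theorem* [van der Woude, 1991; Hendrickx et al., 2019]. If $A$ is supported on the edges of a directed graph and $\mathrm{Id}-A$ is invertible, then
$$\operatorname{rank}T_{Y,X}\le\lambda(X,Y)\quad\text{for all }X,Y.\tag{1}$$
Equality holds for all $X,Y$ when the edge weights lie outside a proper algebraic set.

When equality always holds, we call the matrices and the equilibrium *regular*. This is an open and dense condition on $A$, analogous to faithfulness.

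## 3 Characterizing invariant interventions

### 3.1 Compensation

Fix sets $I,J,K\subseteq V$ of intervened, invariant and auxiliary nodes, with $I\cap K=\emptyset$. A *policy* for $k\in K$ is a smooth function $g_k(x_{\mathrm{Pa}_k})$ that replaces $f_k$. It may be designed with knowledge of the model and of $u$, but it reads only the arguments of $f_k$.

**Definition 1 (Compensable intervention).** A Lie intervention on $I$ is *compensable* if there is a smooth family of policies $g_k^{(u)}$, $k\in K$, with $g_k^{(0)}=f_k$, whose equilibrium satisfies $x_J^{(u)}(\theta)=x_J^*(\theta)$ for all $(u,\theta)$ near $(0,\theta^{\rm ref})$.

For small $u$, such policies preserve the dependence on each parent, local unique solvability, and any open stability condition on the Jacobian. Our negative result rules out the following much weaker property.

**Definition 2 ($\varepsilon$-compensation).** Fix one value of $u$. An *$\varepsilon$-compensation* of $u$ consists of policies $g_k$, a nonempty open set $\Omega\subseteq\mathbb R^P$ and a smooth map $x:\Omega\to\mathbb R^N$ with the following properties. For each $\theta\in\Omega$, the point $x(\theta)$ is an equilibrium, with parameter $\theta$, of the intervened model with these policies. That model is locally diffeomorphic there, and
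$$x_J(\theta)=x_J^*(\theta),\qquad\|x(\theta)-x^{\rm ref}\|<\varepsilon,\qquad\|\partial_\theta x(\theta)-T_{N,P}\|<\varepsilon.\tag{2}$$

The set $\Omega$ may be arbitrarily small and need not contain $\theta^{\rm ref}$. For each $\varepsilon>0$, a compensable intervention has $\varepsilon$-compensations for all small $u$.

### 3.2 Critical nodes

For $v,k\in V$, say that $k$ *sees* $v$, written $v\preceq k$, if
$$\lambda(P,\mathrm{Pa}_k\cup\mathrm{Pa}_v)=\lambda(P,\mathrm{Pa}_k).$$
For regular $T$, this says that the row space of $T_{\mathrm{Pa}_v,P}$ lies in that of $T_{\mathrm{Pa}_k,P}$. Thus $\preceq$ is reflexive and transitive. It means that, at equilibrium, the inputs of $k$ locally determine the inputs of $v$. Write $v\prec k$ if $v\preceq k$ and $k\not\preceq v$.

The *helpers* of $v$ are
$$H_v=\{k\in K:v\preceq k\}\quad\text{if }v\notin K,\qquad H_v=\{k\in K:v\prec k\}\quad\text{if }v\in K.$$
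For $S\subseteq V$, define
$$Z(S)=J\cup\bigcup_{c\in S\setminus K}\mathrm{Pa}_c,\qquad Z_v(S)=Z(S)\cup\bigcup_{l\in S\cap K,\ v\not\preceq l}\mathrm{Pa}_l,$$
$$\Phi(S)=\big\{v\in V:\ \lambda(H_v\cup\{v\},Z_v(S))>\lambda(H_v,Z_v(S))\big\}.$$

Informally, $S$ collects the nodes whose perturbations cannot be cancelled by their helpers. If such a node is not auxiliary, its parents must not move. If it is auxiliary, its parents may move only for reasons that it sees. These requirements create new nodes to protect, which may in turn enlarge $S$.

**Proposition 1 (Critical set).** *The sequence $\emptyset,\Phi(\emptyset),\Phi^2(\emptyset),\dots$ increases to a fixed point $C$. This set is contained in every $S$ with $\Phi(S)\subseteq S$, and is computed with $O(|V|^2)$ maximum flows.*

We call the nodes of $C$ *critical*, and write $Z=Z(C)$. Both sets depend only on $(\mathcal G,J,K)$.

### 3.3 The criterion

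Split the intervened nodes as $I=I_{\rm f}\sqcup I_{\rm o}$. Nodes in $I_{\rm f}$ receive *free-form* interventions, that is, arbitrary Lie interventions. Each node in $I_{\rm o}$ receives an *output* intervention, which is either multiplicative, $f_i^{(u)}=(1+u_i)f_i$, or a shift, $f_i^{(u)}=f_i+u_i$.

A property of a finite family of smooth functions on Euclidean spaces is *generic* if it holds on a set that is both residual and prevalent [Hunt et al., 1992]. The topology is that of locally uniform convergence of all derivatives.

**Proposition 2 (Main result).** *Consider the condition*
$$I_{\rm f}\cap C=\emptyset\qquad\text{and}\qquad I_{\rm o}\cap C\cap Z=\emptyset.\tag{3}$$

*(a) Suppose (3) holds. At every regular equilibrium of every SSCM on $\mathcal G$, every Lie intervention of the above type is compensable.*

*(b) Suppose (3) fails and every variable has a parameter among its ancestors. On $I_{\rm f}$, take the Lie interventions $f_i^{(u)}=f_i+u_i\psi_i$, with $\psi_i$ a smooth function of $x_{\mathrm{Pa}_i}$. For generic $(f,\psi)$, at every regular equilibrium there is $\varepsilon>0$ such that no $u$ with $0<|u_i|<\varepsilon$ for all $i\in I$ has an $\varepsilon$-compensation.*

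*(c) If $|K|=1$, or if $\lambda(K,J)=|K|$, then (b) remains true when the bound on $\partial_\theta x$ is removed from (2).*

**Remarks:** The assumption on ancestors in (b) only excludes variables that the graph forces to be constant in $\theta$. Part (c) covers the single auxiliary node of Besserve and Schölkopf. In that setting, even a policy very different from $f_k$ cannot produce a nearby nondegenerate equilibrium with the required invariance.

Condition (3) is checked separately at each intervened node. Hence interventions that satisfy it one at a time can be compensated simultaneously, although their effects interact nonlinearly.

### 3.4 A node that protects itself

Besserve and Schölkopf take the auxiliary node equal to the invariant node by default. The recursion then has a closed form.

**Proposition 3.** *Let $J=K=\{j\}$ and $I=\{i\}$. Let $M$ be the set of variables that are ancestors of $j$ and are not seen by $j$. For a free-form intervention, (3) holds if and only if there is no directed walk from $i$ to $M$ that avoids $j$. For an output intervention, (3) holds if and only if there is no such walk of positive length.*

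So $j$ must see exactly the mechanisms through which the intervention reaches it. For an output intervention, it need not see the starting mechanism, unless a loop avoiding $j$ returns to it.

## 4 Intervention design

Part (a) rests on a construction that needs only a few rank conditions, rather than regularity.

**Proposition 4 (Construction).** *Let the model be locally diffeomorphic, and let $S\subseteq V$ satisfy:*

1. *$\operatorname{rank}T_{\mathrm{Pa}_l,P}=\lambda(P,\mathrm{Pa}_l)$ for each $l\in S\cap K$;*
2. *$T_{Z_v(S),v}$ lies in the column span of $T_{Z_v(S),H_v}$ for each $v\in V\setminus S$.*

*Then every Lie intervention on $V\setminus(S\cup K)$ is compensable.*

**Form of the policies.** Put $W=V\setminus S$, let $e_v$ be the coordinate vectors, and set $f_v^{(u)}=f_v$ at nodes that are not intervened on. For each $v\in W$, linear algebra yields a vector $\zeta^v\in\mathbb R^N$ such that
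$$(\mathrm{Id}-A)\zeta^v\in e_v+\operatorname{span}\{e_l:l\in S\cap K,\ v\preceq l\},\qquad\zeta^v=0\text{ on }Z_v(S).\tag{4}$$
The displacement from the unintervened equilibrium is $\Delta=\sum_{v\in W}s_v\zeta^v$, where the scalars $s_v(u,x)$ solve
$$\Delta_v=f_v^{(u)}(x_{\mathrm{Pa}_v})-f_v(x_{\mathrm{Pa}_v}-\Delta_{\mathrm{Pa}_v}),\qquad v\in W.\tag{5}$$
Each $l\in S\cap K$ then applies
$$x_l:=f_l(x_{\mathrm{Pa}_l}-\Delta_{\mathrm{Pa}_l})+\Delta_l.\tag{6}$$
The other auxiliary nodes keep their assignments. The proof shows that $l$ can evaluate (6) from its parents alone.

**Recovering the earlier result.** Take $S=K=\{k\}$ and $J=\{j\}$. Hypothesis (H2) gives condition 1 and implies that $k$ sees every variable. Hence $H_v=\{k\}$ and $Z_v(S)=\{j\}$ for $v\neq k$, and condition 2 holds as soon as $T_{jk}\ne0$.

This last inequality follows from (H3). Indeed, the first-order response $\eta$ to a hard intervention on $k$ satisfies $(\mathrm{Id}-A)\eta\in\mathbb Re_k$, so it is a multiple of $Te_k$. Thus (H1) is unnecessary. Under (H2), any parameter read by the policy can also be replaced by a function of $u$ and of the variable parents of $k$, as in the earlier proof. The same values $x^{(u)}(\theta)$ still solve the equations.

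## 5 Examples

Positive statements below concern regular equilibria. Negative ones also assume generic functions.

**Many parameters behind a bottleneck.** Let $J=K=\{j\}$ and
$$x_b:=f_b(\theta_1,\dots,\theta_m),\quad x_i:=f_i(x_b,x_j),\quad x_a:=f_a(x_i),\quad x_j:=f_j(x_a).$$
All paths from $P$ to a variable pass through $b$, so $j$ sees $i$ and $a$. By Proposition 3, every Lie intervention on $i$ is compensable, whereas (H2) requires $m\le1$. If $a$ is given a parameter of its own, then $a\in M$. Even a multiplicative intervention on $i$ is then not compensable.

**Output versus free-form interventions.** A nonlinear version of the motivating example of Besserve and Schölkopf is
$$x:=f_x(\theta_x),\qquad y:=f_y(x,z,\theta_y),\qquad z:=f_z(y,\theta_z),$$
with $J=K=\{z\}$. Here $y\in M$, but the only child of $y$ is $z$. A multiplicative intervention on $y$ is therefore compensable, by $z:=f_z(y/(1+u),\theta_z)$. A generic free-form intervention on $y$ is not.

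**Information that cannot be pooled.** Let $J=\{l\}$, $K=\{k,l\}$ and
$$x_i:=f_i(\theta_1,\theta_2,\theta_3),\quad x_k:=f_k(\theta_1,\theta_2,\theta_3),\quad x_l:=f_l(x_i,x_k,\theta_4).$$
Together, the auxiliary nodes read every parameter. However, $H_l=\emptyset$, so $l$ is critical. Since $i\not\preceq l$, the set $Z_i(C)$ contains $i$ and $k$. As $H_i=\{k\}$, node $i$ is critical too. Node $k$ knows the perturbation and node $l$ knows the gains, but they cannot combine what they know. Adding the edge $\theta_4\to k$ gives $C=\{k\}$ and makes all Lie interventions on $i$ compensable.

## 6 Discussion

**Special functional forms.** Genericity cannot be removed from part (b). In a linear model with fixed coefficients, a shift at $i$ is cancelled at $j$ by a constant shift at any $k$ with $T_{jk}\neq0$, whatever $k$ observes. Condition (3) describes what the graph alone guarantees.

**Large interventions.** Our results are local, like the result they improve. When $|K|>1$ and $\lambda(K,J)<|K|$, we do not exclude policies that substantially change the sensitivities $\partial_\theta x$. We also do not quantify the best approximate invariance when (3) fails.

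## 7 Conclusion

Whether the side effects of a small soft intervention can be cancelled from local observations is, generically, a property of the causal graph. One polynomial-time computation settles it for all choices of intervened nodes, and the compensating policies follow from self-consistent equations. Choosing a smallest adequate set of auxiliary nodes is a natural next question.

## A Additional background

We use the following form of the rank theorem. If $y$ is a submersion and $d\phi$ lies everywhere in the span of the components of $dy$, then locally $\phi=h\circ y$ for a smooth $h$.

### A.1 What a node observes

For $l\in V$, let
$$F_l=\{z\in N:\lambda(P,\mathrm{Pa}_l\cup\{z\})=\lambda(P,\mathrm{Pa}_l)\}.$$
For any regular $T$, this set indexes the rows of $T_{N,P}$ spanned by the rows $\mathrm{Pa}_l$. Consequently $\lambda(P,F_l)=\lambda(P,\mathrm{Pa}_l)$, and
$$v\preceq l\iff\mathrm{Pa}_v\subseteq F_l\iff F_v\subseteq F_l.$$
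Also $l\in F_l$, because $T_{l,P}=\sum_zA_{lz}T_{z,P}$. Let $\mathcal G^+$ be the graph in which each $v\in V$ has parent set $F_v$.

**Lemma 1.** *Let $\tilde A$ be supported on $\mathcal G^+$, with $\tilde T=(\mathrm{Id}-\tilde A)^{-1}$. Let $B\subseteq\mathrm{Pa}_l$ have size $\lambda(P,\mathrm{Pa}_l)$, and suppose $\tilde T_{B,P}$ has independent rows. Put $P_l=P\cup\{w\in V:w\not\preceq l\}$. Then the rows indexed by $B$ span the row space of $\tilde T_{F_l,P_l}$.*

*Proof.* By Menger's theorem, some set $R$ of size $|B|$ meets all paths from $P$ to $F_l$ in $\mathcal G$. Let $F'$ be the set of nodes $z$ such that every path from $P$ to $z$ meets $R$. Then $F_l\subseteq F'$ and $\lambda(P,F')\le|B|$, so $F'=F_l$.

Let $z\in F_l\setminus R$. Then $z$ is not a parameter, since its one-node path would avoid $R$. Each parent of $z$ lies in $F_l$, since otherwise $z$ could be reached from $P$ while avoiding $R$. Thus $z\preceq l$, which gives $z\notin P_l$ and $F_z\subseteq F_l$.

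Now take a path of $\mathcal G^+$ that ends in $F_l$ and avoids $R$. Following it backwards shows that it stays in $F_l\setminus R$, so it cannot start in $P_l$. By (1) applied to $\mathcal G^+$, the matrix $\tilde T_{F_l,P_l}$ has rank at most $|B|$. Its rows indexed by $B$ are independent, so they span. ∎

### A.2 Taylor coefficients of generic functions

Given a finite family of smooth functions, a *site* is a pair consisting of the index of one function and a point of its domain. A *derivation* of $\mathbb R$ is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aD(b)+bD(a)$. It need not be continuous.

**Lemma 2.** *A generic family has the following property. Take any finitely many distinct sites and any finite set of real constants. Among the Taylor coefficients at these sites, there is a finite exceptional subfamily such that any assignment of real values to the remaining coefficients extends to a derivation of $\mathbb R$ vanishing on the exceptional coefficients and on the constants.*

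*Proof.* The *defect* of a finite indexed family of reals is its size minus its transcendence degree over $\mathbb Q$. Fix the function indices of the sites. The positions that make the sites distinct form an open set $\mathcal O\subseteq\mathbb R^d$. We first show that, generically, every finite list of Taylor coefficients has defect at most $d$ at every point of $\mathcal O$.

Suppose a list $c\in\mathbb R^\mu$ has defect greater than $d$. Choose a transcendence basis among its entries. Take the minimal polynomials of $d+1$ other entries over the field generated by this basis, and clear denominators. This gives $d+1$ polynomials over $\mathbb Q$ that vanish at $c$. Their derivatives in these $d+1$ entries form an invertible diagonal matrix at $c$. Hence $c$ lies on one of countably many submanifolds $\Sigma\subseteq\mathbb R^\mu$ of codimension $d+1$: the sets where $d+1$ rational polynomials vanish with independent gradients.

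Fix the list and $\Sigma$. Call a family *bad* if its list belongs to $\Sigma$ at some point of $\mathcal O$. Let $\Pi$ be the space of families of polynomials of a sufficiently large bounded degree. For any family $F$, consider the map $\mathcal O\times\Pi\to\mathbb R^\mu$ sending $(a,\pi)$ to the listed coefficients of $F+\pi$ at $a$. It is a submersion, by Hermite interpolation at distinct sites. The preimage of $\Sigma$ is thus empty or has dimension $\dim\Pi-1$, and its projection to $\Pi$ is null.

So the bad set meets every translate of $\Pi$ in a null set. It is a countable union of closed sets, because $\mathcal O$ and $\Sigma$ are $\sigma$-compact. Its complement is therefore prevalent and residual. Intersecting over the countably many choices proves the bound on defects.

Now fix a family satisfying this bound, together with sites and constants. The defects of finite families made of all the constants and some coefficients are still bounded. Choose such a family $E$ of maximal defect. Adding finitely many further coefficients does not increase the defect, so the coefficients outside $E$ are algebraically independent over $\mathbb Q(E)$.

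Extend them to a transcendence basis of $\mathbb R$ over $\mathbb Q(E)$. Arbitrary values on this basis define a derivation, zero on $\mathbb Q(E)$, from the corresponding field of rational functions to $\mathbb R$. It extends to $\mathbb R$, because algebraic extensions in characteristic zero are separable. ∎

A derivation acts on formal power series coefficient by coefficient. If $X$ is a tuple of series without constant terms, then
$$D(F(X))=(DF)(X)+\nabla F(X)\cdot DX.\tag{7}$$
Indeed, modulo any fixed degree, $F(X)$ is a finite sum of products, to which the Leibniz rule applies.

### A.3 Eliminating unknown functions

Let $\mathbb K$ be the fraction field of $\mathbb R[[t]]$, where $t$ is a finite tuple of indeterminates. Formal vector fields act on $\mathbb K$ as derivations.

**Lemma 3.** *Let $0\ne\sigma\in\mathbb K$. For $a=1,\dots,m$, let $y_a$ be a tuple of series without constant terms, and let $\partial_a$ be a formal vector field with $\partial_ay_a=0$ and $\partial_a\sigma\ne0$. Fix finitely many $c_{ab}\in\mathbb K$ and a nonzero polynomial $p$ over $\mathbb K$. Then only finitely many integers $n\geq 0$ admit power series $\gamma_{ab}$, which may depend on $n$, such that*
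$$p(n)\,\sigma^n=\sum_{a=1}^m\sum_b c_{ab}\,\gamma_{ab}(y_a).$$

*Proof.* Discard the terms with $c_{ab}=0$. We use induction on $m$ and, for fixed $m$, on the number $q$ of terms with $a=m$. If $m=0$, then $n$ must be a root of $p$. If $q=0$, the case $m-1$ applies.

Otherwise, divide the identity by $c=c_{m1}$ and apply $\partial_m$. The left side becomes $\tilde p(n)\sigma^n$, where
$$\tilde p(n)=\partial_m\!\left(\frac{p(n)}{c}\right)+n\,\frac{p(n)}{c}\,\frac{\partial_m\sigma}{\sigma}.$$
This polynomial has degree $\deg p+1$, so it is nonzero.

On the right, a term with $a=m$ becomes $\partial_m(c_{mb}/c)\,\gamma_{mb}(y_m)$, and the first such term disappears. By the chain rule, each term with $a<m$ becomes a finite sum of series in $y_a$, multiplied by elements of $\mathbb K$ that depend neither on $n$ nor on the $\gamma_{ab}$. The induction hypothesis applies. ∎

## B Proof of main text results

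### B.1 Proof of Proposition 1

For any regular $T$, equality in (1) gives
$$v\notin\Phi(S)\iff T_{Z_v(S),v}\text{ lies in the column span of }T_{Z_v(S),H_v}.\tag{8}$$
The right side is preserved when rows are deleted, and $Z_v(S)$ increases with $S$. Hence $\Phi$ is monotone. Its iterates from $\emptyset$ increase and stabilize within $|V|$ steps. By induction, they stay inside any $S$ with $\Phi(S)\subseteq S$. Computing $\preceq$ takes $O(|V|^2)$ flows, and each iteration takes $2|V|$. ∎

### B.2 Proof of Proposition 2

#### Part (a)

We use Proposition 4, which is proved independently in B.4. By regularity and (8), its hypotheses hold for $S=C$.

Let $I_1=I_{\rm o}\cap C$. By (3), $I_1$ is disjoint from $Z$. For $i\in I_1$, use the coordinate $x_i'=x_i/(1+u_i)$ or $x_i'=x_i-u_i$ that undoes the output intervention. Leave the other coordinates unchanged.

The parents of a node of $C\setminus K$ lie in $Z$, so their coordinates are unchanged. By (3), the only intervened nodes of $C\setminus K$ are those of $I_1$. Hence, in the new coordinates, every node of $C\setminus K$ has its original assignment. Each node of $V\setminus(C\cup K)$ has a smooth family of assignments with the same parents, equal to the original one at $u=0$.

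Proposition 4 now gives compensating policies. Written in the old coordinates, they still read only parents. They keep $x_J$ invariant because $J\cap I_1=\emptyset$. ∎

#### Part (b)

Let $(f,\psi)$ have the property of Lemma 2, and fix a regular equilibrium. For each $v\in V$, choose $B_v\subseteq\mathrm{Pa}_v$ indexing a basis of the rows of $T_{\mathrm{Pa}_v,P}$. It is nonempty by the assumption on ancestors.

Suppose that some $u$ with $0<|u_i|<\varepsilon$ has an $\varepsilon$-compensation. We prove that (3) holds if $\varepsilon$ is small. The constants in $O(\varepsilon)$, and the finitely many smallness requirements, depend only on $(f,\psi)$ and the reference equilibrium. They do not depend on $u$, $\Omega$ or the policies. We may freely replace $\Omega$ by a nonempty open subset. Differentials are taken with respect to $\theta$.

**Step 1: normalizing the policies.** Let $k\in K$. The compensated model is locally diffeomorphic and its Jacobian is supported on $\mathcal G$. By (1), the covectors $dx_z$, $z\in F_k$, span a space of dimension at most $|B_k|$. By (2), those indexed by $B_k$ are independent. After shrinking $\Omega$, the rank theorem gives
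$$x_k-f_k(x_{\mathrm{Pa}_k})=\beta_k(x_{B_k}).$$
The differential of the left side is $O(\varepsilon)$, by (2) and $T_{k,P}=\sum_zA_{kz}T_{z,P}$. The matrix $dx_{B_k}$ has a uniformly bounded right inverse. Hence $\nabla\beta_k=O(\varepsilon)$ along the equilibria.

Replace $g_k$ by $f_k+\beta_k$. The points $x(\theta)$ remain equilibria, and the Jacobian of the assignments there is now $\tilde A=A+O(\varepsilon)$. The unintervened Jacobian at $x^*(\theta)$ is $A^*=A+O(\varepsilon)$. Both are regular for small $\varepsilon$. Write $\tilde T=(\mathrm{Id}-\tilde A)^{-1}$ and $T^*=(\mathrm{Id}-A^*)^{-1}$.

**Step 2: a candidate set.** Define
$$U_v=\operatorname{span}\{dx_z:z\in\mathrm{Pa}_v\},\qquad U_v^*=\operatorname{span}\{dx_z^*:z\in\mathrm{Pa}_v\}.$$
Both spaces have a basis indexed by $B_v$. By regularity of $\tilde A$, $v\preceq l$ implies $U_v\subseteq U_l$.

The finitely many conditions $x_z=x_z^*$ and $U_v^*\subseteq U_l$ are closed in $\Omega$. By successive shrinking, we may assume that each holds everywhere or nowhere. Put
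$$L_v=\{l\in K:U_v^*\subseteq U_l\},\qquad K^\circ=\{l\in K:U_l^*=U_l\},$$
$$Q=\{v\in V\setminus(K\cup I_{\rm f}):x_{\mathrm{Pa}_v}=x^*_{\mathrm{Pa}_v}\},\qquad S=Q\cup K^\circ.$$
Thus $L_v$ consists of the auxiliary nodes that can recover the *unintervened* inputs of $v$.

We claim that
$$L_v\subseteq H_v\quad\text{for all }v\in V\setminus S.\tag{9}$$
If $v\not\preceq l$, choose $z\in\mathrm{Pa}_v\setminus F_l$. The rows of $T_{B_l\cup\{z\},P}$ are independent. For small $\varepsilon$, so are $dx_{B_l}$ and $dx_z^*$, which gives $l\notin L_v$. This proves (9) for $v\notin K$.

For $v\in K\setminus K^\circ$, we must also exclude $l\in L_v$ with $l\preceq v$. Such an $l$ would give $U_v^*\subseteq U_l\subseteq U_v$. Equality of dimensions would then force $v\in K^\circ$. This proves (9).

Steps 3 to 5 show that $\Phi(S)\subseteq S$. Suppose instead that $v\in\Phi(S)\setminus S$, and put $Y=Z_v(S)$.

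**Step 3: relations between the two equilibria.** On $Z(S)$ we have $x=x^*$, by (2) and the definition of $Q$. Each $z\in Y\setminus Z(S)$ is a parent of some $l(z)\in K^\circ$ with $v\not\preceq l(z)$. By (9), $l(z)\notin L_v$. Since $U_{l(z)}=U^*_{l(z)}$, the rank theorem gives, after shrinking $\Omega$,
$$x_z=x_z^*+h_z\big(x^*_{B_{l(z)}}\big),\qquad\nabla h_z=O(\varepsilon).\tag{10}$$
The gradient bound follows from $dx_z-dx_z^*=O(\varepsilon)$, as in Step 1. For $z\in Z(S)$, all terms involving $h_z$ are taken to be zero. Then (10) holds for every $z\in Y$.

Fix $\theta_0\in\Omega$. For $l\in K\setminus L_v$, the space $U_l$ has constant dimension and does not contain $U_v^*$. So there is a smooth vector field $\partial_l$ near $\theta_0$ that annihilates $U_l$ and satisfies $\partial_lx^*_{\mathrm{Pa}_v}(\theta_0)\ne0$.

Let $X$ and $X^*$ be the Taylor series of $x-x(\theta_0)$ and $x^*-x^*(\theta_0)$ in $t=\theta-\theta_0$. We also identify $\tilde A,A^*,\tilde T,T^*$ and the $\partial_l$ with their Taylor series. Choosing $\xi\in\mathbb R^{\mathrm{Pa}_v}$ outside finitely many proper subspaces, we obtain
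$$\sigma:=\xi\cdot X^*_{\mathrm{Pa}_v}\neq0,\qquad\partial_l\sigma\ne0\quad\text{for all }l\in K\setminus L_v.\tag{11}$$
The first requirement can be met because $B_v\neq\emptyset$.

**Step 4: varying one copy of one assignment.** A hat denotes the Taylor series of a function at the relevant point, with its constant term removed. For $w\in V$, the equilibrium equations give
$$X_w^*=\hat f_w^*(X^*_{\mathrm{Pa}_w}),\qquad X_w=\begin{cases}\hat f_w^{(u)}(X_{\mathrm{Pa}_w}),&w\notin K,\\ \hat g_w(X_{\mathrm{Pa}_w}),&w\in K.\end{cases}\tag{12}$$
Here $\hat f_w^*$ is the expansion of $f_w$ at $x^*_{\mathrm{Pa}_w}(\theta_0)$, while $\hat f_w^{(u)}$ and $\hat g_w$ are expansions at $x_{\mathrm{Pa}_w}(\theta_0)$. Also $X_P=X_P^*=t$.

Apply Lemma 2 with the constants $u_i$ and the following sites, with repetitions removed:

* $f_w$ at $x^*_{\mathrm{Pa}_w}(\theta_0)$, for $w\in V$;
* $f_w$ at $x_{\mathrm{Pa}_w}(\theta_0)$, for $w\in V\setminus K$;
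* $\psi_i$ at $x_{\mathrm{Pa}_i}(\theta_0)$, for $i\in I_{\rm f}$.

For large $n$, no coefficient of degree $n$ is exceptional. For each such $n$, there is a derivation $D=D_n$ such that
$$(D\hat f_v^*)(y)=(\xi\cdot y)^n,\qquad D\hat f_w^*=0\ \ (w\ne v),\qquad D\hat f_w^{(u)}=0\ \ (w\notin K).\tag{13}$$
To construct it, prescribe the first identity on the coefficients of degree $n$ of $\hat f_v^*$. There are two cases.

* If $v\in K$, or if $x_{\mathrm{Pa}_v}(\theta_0)\ne x^*_{\mathrm{Pa}_v}(\theta_0)$, no other series in (13) involves this site. Set $D=0$ on all other coefficients.
* Otherwise $v\notin Q$ forces $v\in I_{\rm f}$, and $\hat f_v^{(u)}=\hat f_v^*+u_v\hat\psi_v$. Prescribe also $(D\hat\psi_v)(y)=-(\xi\cdot y)^n/u_v$, and set $D=0$ on the remaining coefficients.

We have no control over $D\hat g_k$ or $D\hat h_z$, and will need none.

Apply $D$ to (12), using (7), (13) and $Dt=0$. This gives
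$$(\mathrm{Id}-A^*)DX^*=\sigma^ne_v,\qquad(\mathrm{Id}-\tilde A)DX=\sum_{k\in K}(D\hat g_k)(X_{\mathrm{Pa}_k})\,e_k.$$
Now apply $D$ to the expansion of (10), and substitute the resulting expressions for $DX^*$ and $DX$. For each $z\in Y$, we obtain
$$b_z\,\sigma^n=\sum_{k\in K}\tilde T_{zk}\,(D\hat g_k)(X_{\mathrm{Pa}_k})-(D\hat h_z)\big(X^*_{B_{l(z)}}\big),\tag{14}$$
where
$$b_z=T^*_{zv}+\nabla\hat h_z\big(X^*_{B_{l(z)}}\big)\cdot T^*_{B_{l(z)},v}.$$
The series $b_z$ does not depend on $n$, and its constant term is $T_{zv}+O(\varepsilon)$.

**Step 5: elimination.** Since $v\in\Phi(S)$, (8) and (9) show that $T_{Y,v}$ is outside the column span of $T_{Y,L_v}$. By regularity, the matrix $[\,T_{Y,L_v}\mid T_{Y,v}\,]$ has rank $\lambda(L_v,Y)+1$. For small $\varepsilon$, a minor of that size of $[\,\tilde T_{Y,L_v}\mid b\,]$ therefore has a nonzero constant term.

On the other hand, by (1), all minors of that size of $\tilde T_{Y,L_v}$ vanish on $\Omega$. So their Taylor series vanish. Thus $b$ is outside the column span of $\tilde T_{Y,L_v}$ over $\mathbb K$. There is a row vector $\omega\in\mathbb K^Y$, independent of $n$, with
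$$\omega\,\tilde T_{Y,L_v}=0,\qquad\omega\,b=1.$$
Multiplying (14) by $\omega$ yields, for all large $n$,
$$\sigma^n=\sum_{k\in K\setminus L_v}(\omega\tilde T_{Y,k})\,(D_n\hat g_k)(X_{\mathrm{Pa}_k})-\sum_{z\in Y\setminus Z(S)}\omega_z\,(D_n\hat h_z)\big(X^*_{B_{l(z)}}\big).$$
In the first sum, $\partial_k$ annihilates $X_{\mathrm{Pa}_k}$. In the second, $\partial_{l(z)}$ annihilates $X^*_{B_{l(z)}}$, because $U^*_{l(z)}=U_{l(z)}$. By (11), none of these vector fields annihilates $\sigma$. This contradicts Lemma 3, so $\Phi(S)\subseteq S$.

**Step 6: conclusion.** Proposition 1 gives $C\subseteq S$. Since $S$ is disjoint from $I_{\rm f}$, so is $C$. Moreover $Z\subseteq Z(S)$, so $x=x^*$ on $Z$.

Suppose that $i\in I_{\rm o}\cap C\cap Z$. Then $i$ and its parents all lie in $Z$. Its intervened equation reads $x_i^*=x_i^*+u_i$ or $x_i^*=(1+u_i)x_i^*$ throughout $\Omega$. The first is impossible. The second forces $x_i^*\equiv0$. But $dx_i^*\ne0$, by regularity and because $i$ has a parameter among its ancestors. Hence (3) holds. ∎

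#### Part (c)

Suppose that all of Definition 2 holds except possibly the derivative bound, and that $|u_i|<\varepsilon$. It suffices to produce an $O(\varepsilon)$-compensation of the same $u$, and then to decrease $\varepsilon$.

Assume first that $\lambda(K,J)=|K|$, so that $T_{J,K}$ has independent columns. The linear map
$$\eta\mapsto\big(((\mathrm{Id}-A)\eta)_{N\setminus K},\ \eta_J\big)$$
is injective. Indeed, a vector in its kernel has the form $T_{N,K}c$ with $T_{J,K}c=0$.

Let $E=\partial_\theta x-\partial_\theta x^*$. Its rows in $P\cup J$ vanish. Differentiating both sets of equations at a node $w\in V\setminus K$ gives $((\mathrm{Id}-A)E)_w=O(\varepsilon)(1+\|E\|)$. Injectivity yields $\|E\|\le O(\varepsilon)(1+\|E\|)$, and hence $E=O(\varepsilon)$. This is the missing bound.

The remaining case is $K=\{k\}$ with no path from $k$ to $J$. The nodes of $J$ and their ancestors then form a closed subsystem that does not contain $k$. Its block of $\mathrm{Id}-A$ is invertible, by block triangularity. By local uniqueness, $x_J(\theta)$ equals the value obtained with the policy $g_k=f_k$. That policy therefore gives an $O(\varepsilon)$-compensation. ∎

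### B.3 Proof of Proposition 3

Since $H_j=\emptyset$, node $j$ is critical. Let $v\ne j$ and $S\subseteq V$.

* If $v\preceq j$, then $H_v=\{j\}$ and $Z_v(S)=Z(S)\ni j$. So $v\in\Phi(S)$ exactly when some path from $v$ to $Z(S)$ avoids $j$.
* If $v\not\preceq j$, then $H_v=\emptyset$. So $v\in\Phi(S)$ exactly when $v$ has a path to $Z_v(S)$.

By induction on the iterates, every critical node has a path to $j$. Hence the critical nodes not seen by $j$ are exactly those of $M$. Any other critical node $v\ne j$ enters the iteration through a path, avoiding $j$, to a parent of an earlier critical node other than $j$. A second induction gives a walk from $v$ to $M$ that avoids $j$.

Conversely, such a walk either has length zero, so that $v\in M$, or passes through a parent of a node of $M$, which lies in $Z$. In both cases $v$ is critical.

Thus $C\setminus\{j\}$ is the set of variables with a walk to $M$ avoiding $j$. This proves the free-form case. Finally, $i\in Z$ means that $i$ has a child in $C\setminus\{j\}$. This is equivalent to having such a walk of positive length, and it implies $i\in C$. ∎

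### B.4 Proof of Proposition 4

Write $Z_v=Z_v(S)$. For $l\in S\cap K$, choose $B_l\subseteq\mathrm{Pa}_l$ indexing a basis of the rows of $T_{\mathrm{Pa}_l,P}$. By condition 1, $|B_l|=\lambda(P,\mathrm{Pa}_l)$.

**Step 1: the vectors $\zeta^v$.** We show by induction on $|H_v|$ that, for $v\in W$,
$$T_{Z_v,v}=\sum_{l\in S\cap K,\ v\preceq l}\gamma_{lv}\,T_{Z_v,l}$$
for some real $\gamma_{lv}$. Condition 2 expresses $T_{Z_v,v}$ through the columns indexed by $H_v$. Consider $k\in H_v\setminus S$. Transitivity of $\preceq$ gives $H_k\subseteq H_v\setminus\{k\}$ and $Z_v\subseteq Z_k$. By induction, column $k$ can be replaced, on the rows $Z_v$, by a combination of columns $l\in S\cap K$ with $k\preceq l$. This proves the claim.

The vector $\zeta^v=T(e_v-\sum_l\gamma_{lv}e_l)$ satisfies (4). It vanishes on $P$, since the rows of $A$ in $P$ are zero. It also vanishes at each $c\in S\setminus K$, since $\zeta_c^v=(A\zeta^v)_c$ and $\mathrm{Pa}_c\subseteq Z_v$.

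Now let $l\in S\cap K$ with $v\not\preceq l$. Node $l$ sees neither $v$ nor any node that sees $v$. So $\zeta^v$ is a combination of columns of $T$ indexed by $P_l$. It vanishes on $B_l\subseteq Z_v$, and Lemma 1 gives
$$\zeta^v=0\text{ on }F_l\qquad\text{whenever }l\in S\cap K\text{ and }v\not\preceq l.\tag{15}$$

**Step 2: solving (5).** Move all terms of (5) to the left. At $(u,x,s)=(0,x^{\rm ref},0)$, the derivative of equation $v$ with respect to $s_w$ is $((\mathrm{Id}-A)\zeta^w)_v=\delta_{vw}$. The implicit function theorem gives a locally unique smooth solution $s(u,x)$. It satisfies $s(0,x)=0$.

Fix $l\in S\cap K$ and let $W_l=\{v\in W:v\preceq l\}$. By (15), $\Delta_{F_l}$ involves only $s_{W_l}$. For $v\in W_l$ we have $\{v\}\cup\mathrm{Pa}_v\subseteq F_l$. Hence the equations indexed by $W_l$ involve only $u$, $x_{F_l}$ and $s_{W_l}$. Their Jacobian in $s_{W_l}$ is again the identity. By local uniqueness, $s_{W_l}$, and so $\Delta_{F_l}$, is a function of $(u,x_{F_l})$. Thus the right side of (6) is a smooth function $G_l(u,x_{F_l})$, equal to $f_l(x_{\mathrm{Pa}_l})$ at $u=0$.

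**Step 3: invariance.** Temporarily use $G_l$ as the assignment of each $l\in S\cap K$. The resulting model has graph contained in $\mathcal G^+$, and equals the original model at $u=0$. It therefore has a smooth local equilibrium $x(u,\theta)$.

At this equilibrium, $x-\Delta$ satisfies every unintervened equation. This follows from (5) on $W$ and from (6) on $S\cap K$. On $S\setminus K$, it holds because $\Delta$ vanishes at the node and at its parents. Since $\Delta_P=0$, local uniqueness gives $x-\Delta=x^*(\theta)$. As $\Delta_J=0$, we conclude that $x_J(u,\theta)=x_J^*(\theta)$.

**Step 4: reading only parents.** By continuity, $\partial_\theta x_{B_l}$ has independent rows near $(0,\theta^{\rm ref})$. Lemma 1, applied to the temporary model, shows that they span the rows of $\partial_\theta x_{F_l}$. Apply the rank theorem to the submersion $(u,\theta)\mapsto(u,x_{B_l})$. It gives a smooth $\rho_l$ with
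$$x_{F_l}(u,\theta)=\rho_l\big(u,x_{B_l}(u,\theta)\big).$$
Define
$$g_l^{(u)}(x_{\mathrm{Pa}_l})=f_l(x_{\mathrm{Pa}_l})+G_l\big(u,\rho_l(u,x_{B_l})\big)-G_l\big(0,\rho_l(u,x_{B_l})\big).$$
This policy reads only parents, equals $f_l$ at $u=0$, and agrees with $G_l$ along $x(u,\theta)$. The model with these policies is locally diffeomorphic for small $u$, so $x(u,\theta)$ is its locally unique equilibrium. By Step 3, the intervention is compensable. ∎
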